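# Solution Sets of Smooth Kurdyka–Łojasiewicz Functions via a Change of Function

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which closed sets can be the set of minimizers of a smooth function whose slope is globally bounded below through its values. A closed subset of the plane is shown to be the solution set of a Polyak–Łojasiewicz function with Lipschitz gradient if and only if it is connected and its complement satisfies John's condition with center at infinity. We give similar plane characterizations for Hölderian inequalities and gradients, with exact exponents, and, for compact sets, for the general Kurdyka–Łojasiewicz inequality. For a closed subset $S$ of a Hilbert space $H$, we show that $S\times\{0\}\times\mathbb R$ is the solution set of a Polyak–Łojasiewicz function with Lipschitz gradient on $H\times H\times\mathbb R$ if and only if some Lipschitz map fixes $S$ pointwise and halves the distance to $S$. In finite dimension, this amounts to the existence of a continuous near-best projection onto $S$.

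**Keywords** Nonlinear error bounds · Kurdyka–Łojasiewicz inequality · Solution sets · John domains

**Mathematics Subject Classification** 49J52 · 90C26 · 26D10 · 30C20

## 1 Introduction

In [1], Azé and Corvellec characterize nonlinear error bounds by lower estimates of the strong slope through the values of the function. Their closing application [1, Example 7.1(b)] is a descent method for a function $f$ on a Banach space, with uniformly continuous differential and, say, $\inf f=0$, such that

$$\|Df(x)\|_*\ge\alpha(f(x))\quad\text{for every }x\in[f>0].\tag{1}$$

Here $\alpha$ is nondecreasing and $1/\alpha$ is integrable at $0$, so that (1) is a global Kurdyka–Łojasiewicz inequality. The solution set $S=[f=0]$ is then nonempty, and the iterates converge to one of its points.

We ask which sets $S$ can occur. Without smoothness they all do, since the distance to a closed set has strong slope $1$ outside this set (see also [2]). With enough smoothness the situation can be rigid. For the Polyak–Łojasiewicz inequality, where $\alpha(s)=\sqrt{\mu s}$, Rebjock and Boumal [3] proved in finite dimension that $S$ is a submanifold when $f$ is of class $C^2$. Boumal, Criscitiello and Rebjock [4] determined the manifolds that occur when $f$ is of class $C^\infty$.

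The usual class of first-order optimization, where the gradient is merely Lipschitz, lies in between. It allows every closed convex subset of a Hilbert space, and also a cross [3]. For a general $\alpha$, the gradient flow yields a retraction onto $S$ (see [5]), and Cibotaru and Galaz-García [6] showed in finite dimension that $S$ has a mapping cylinder neighborhood. These are necessary conditions of a topological nature. We know of no earlier characterization in either class.

In the plane, the answer turns out to be a metric condition that is classical in function theory. A closed set is the solution set of a Polyak–Łojasiewicz function with Lipschitz gradient exactly when it is connected and its complement satisfies John's condition. The von Koch snowflake and many Julia sets are examples. We also settle the plane problem for Hölderian data and, when $S$ is compact, for an unspecified $\alpha$.

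In higher dimension, Hilbert spaces included, we settle the Polyak–Łojasiewicz case up to additional variables. A closed set occurs in this sense exactly when it is the fixed point set of a Lipschitz map that contracts the distance to it by a fixed factor.

Notations are fixed in Sect. 2, and necessary conditions are derived in Sect. 3. In Sect. 4, we solve the plane problem for a linear slope estimate. The nonlinear results follow in Sect. 5 by a change of function, in the spirit of [1]. Section 6 deals with Hilbert spaces. In Sect. 7, we show that estimates of the slope through the distance allow strictly more solution sets than (1) does.

## 2 Basic Notations and Notions

Throughout, $X$ is a real Banach space, $S$ is a nonempty closed proper subset of $X$, and $d_S:=d(\cdot,S)$. Level and sublevel sets are written $[f=a]$, $[f\le a]$, and so on. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We say that $f:X\to\mathbb R$ *has solution set* $S$ if $f\ge0$ and $[f=0]=S$.

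We denote by $\Phi$ the set of continuous nondecreasing $\alpha:\,]0,+\infty[\,\to\,]0,+\infty[$ such that

$$\varphi_\alpha(t):=\int_0^t\frac{ds}{\alpha(s)}<+\infty\quad\text{for }t\ge0 .$$

We call $S$ a *PŁ set* if it is the solution set of a differentiable $f$ such that $Df$ is Lipschitz on $X$ and $\|Df\|_*^2\ge\mu f$ for some $\mu>0$.

A *gauge* is a continuous concave $\psi:[0,+\infty[\,\to[0,+\infty[$ with $\psi(0)=0$ and $\psi(t)\ge t$. It is increasing, and $\psi(\lambda t)\le\lambda\psi(t)$ for $\lambda\ge1$.

**Definition 2.1** The set $X\setminus S$ is *$\psi$-John* if there is $C>0$ such that every $x\notin S$ is the origin of a $1$-Lipschitz curve $\omega:[0,+\infty[\,\to X\setminus S$ with

$$t\le C\,\psi\big(d_S(\omega(t))\big)\quad\text{for every }t\ge0.\tag{2}$$

When $\psi(t)=t$, we simply say that $X\setminus S$ is *John*.

Such curves tend to infinity. For a compact $S\subset\mathbb R^n$ and $\psi(t)=t$, this is the classical notion of a John domain with center at infinity, see [7].

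**Definition 2.2** A *potential* of $S$ is a continuous function $u$ with solution set $S$, of class $C^1$ on $X\setminus S$, with $\|Du\|_*\ge1$ there. It is a *$\psi$-potential* if $u\le C\psi(d_S)$ for some $C$. It is *regular* if it is of class $C^\infty$ on $X\setminus S$ and, for each $j\ge1$, there is $C_j$ with $\|D^ju\|\le C_j\,u\,d_S^{-j}$ on $X\setminus S$.

If a $C^1$ function $f$ has solution set $S$ and satisfies (1) with $\alpha\in\Phi$, then $\varphi_\alpha\circ f$ is a potential of $S$. This is the change of function of [1, Sect. 4].

## 3 Necessary Conditions

**Proposition 3.1** *Let $u$ be a potential of $S$. Then:*

(a) *There is a continuous $r:X\to S$ with $\|r(x)-x\|\le2u(x)$ for every $x\in X$;*

(b) *Every $x\notin S$ is the origin of a $1$-Lipschitz curve $\omega:[0,+\infty[\,\to X\setminus S$ with $u(\omega(t))\ge t/2$.*

*In particular, $S$ is connected, and $X\setminus S$ is $\psi$-John if $u$ is a $\psi$-potential.*

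*Proof* A partition of unity gives a locally Lipschitz vector field $V$ on $X\setminus S$ with $\|V\|\le1$ and $Du(V)\ge1/2$.

Along the forward orbit $\omega$ of $x$ we have $u(\omega(t))\ge u(x)+t/2$. If its lifetime were finite, it would converge to a point outside $S$ and could be continued. This proves (b).

The orbit $\eta(\cdot,x)$ of $-V$ has lifetime $T\le2u(x)$. It converges to a point $r(x)$, which lies in $S$ by maximality. Set $r(x):=x$ on $S$. The estimate in (a) follows, and it gives the continuity of $r$ at points of $S$.

If $x\notin S$ and $t<T$, then $\eta(t,\cdot)$ is defined and continuous near $x$, and $r=r\circ\eta(t,\cdot)$ there. Hence

$$\limsup_{x'\to x}\|r(x')-r(x)\|\le4u(\eta(t,x)),$$

and the right-hand side tends to $0$ as $t\to T$. □

*Remark 3.1* Part (a) is Łojasiewicz's classical argument, see [5]. It is part (b), obtained by following the flow upwards, that is decisive in the plane.

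## 4 Characterization in the Plane

We identify $\mathbb R^2$ with $\mathbb C$. In the next two lemmas, $S$ is connected and is not a singleton, $\mathbb C\setminus S$ is $\psi$-John, and $\Omega$ is a component of $\mathbb C\setminus S$. No constant will depend on $\Omega$.

**Lemma 4.1** *There is a conformal bijection $g:\Delta\to\Omega$, where $\Delta=\{|w|>1\}$ if $S$ is bounded and $\Delta=\{\operatorname{Im}w>0\}$ otherwise, such that $g^{-1}\circ\omega$ tends to infinity for every curve $\omega$ in $\Omega$ that tends to infinity.*

*Proof* Every component of $\mathbb C\setminus S$ contains a curve tending to infinity. If $S$ is bounded, there is thus only one component, and we take a Riemann map fixing $\infty$.

If $S$ is unbounded, then $\Omega$ is simply connected. Let $h$ map the unit disc conformally onto $\Omega$. The preimage of a curve ending at a boundary point of $\Omega$ in the sphere, here $\infty$, ends at a point of the unit circle [8, Proposition 2.14]. It suffices to show that this point does not depend on the curve, and then to compose $h$ with a Möbius map.

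Suppose that two distinct points are obtained. The two preimages, joined by a segment, contain a crosscut of the disc between these points. Its image, completed by $\infty$, is a Jordan curve of the sphere that misses $S$. As $S$ is connected, one side $U$ of this curve misses $S$. Then $U$ is the image of one side $U'$ of the crosscut, and the closure of $U$ meets the spherical boundary of $\Omega$ only at $\infty$. For $a\in S$, the function $1/(h-a)$ therefore tends to $0$ at each point of the open circular arc bounding $U'$. By reflection it vanishes identically, which is absurd. □

For $x\in\mathbb R$ and $y\ge0$, set $w(x,y):=(1+y)e^{ix}$ in the bounded case and $w(x,y):=x+iy$ otherwise. Thus $y$ is the distance from $w(x,y)$ to $\partial\Delta$. For $y>0$, let

$$\delta(x,y):=d_S\big(g(w(x,y))\big).$$

Koebe's one-quarter theorem, applied to $g$ and to $g^{-1}$, gives

$$\delta/4\le y\,|g'(w)|\le4\delta.\tag{3}$$

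So the gradient of $\log\delta$ with respect to $w$ is bounded by $4/y$, whence

$$\Big(\frac ty\Big)^4\le\frac{\delta(x,t)}{\delta(x,y)}\le\Big(\frac yt\Big)^4\ \text{ if }0<t\le y,\qquad\delta(\xi,y)\asymp\delta(x,y)\ \text{ if }|x-\xi|\le y.\tag{4}$$

For the last estimate in the bounded case, use a circular arc of length at most $(1+y)\min\{y,\pi\}\le(1+\pi)y$.

Likewise, the gradient of $\log y$ with respect to $z=g(w)$ is bounded by $4/d_S(z)$. Using (3) again,

$$|(g^{-1})'|\le C\,\frac y{\delta(x,y)}\quad\text{on the disc of center }g(w(x,y))\text{ and radius }\delta(x,y)/2.\tag{5}$$

**Lemma 4.2** *The function $\ell(x,y):=\int_0^y\delta(x,t)\,\frac{dt}t$ satisfies $\delta/4\le\ell\le C\psi(\delta)$.*

*Proof* The lower bound follows from (4). Fix $x$, and let

$$\Gamma_s:=\{w\in\Delta:|w-w(x,0)|=s\}.$$

This is an arc or a circle, and it contains $w(x,s)$. We claim that if a compact set $E'\subset\Omega$ meets $g(\Gamma_s)$ for every $s\in[t,2t]$, then

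$$\min_{E'}d_S\le C\delta(x,t)\qquad\text{and}\qquad\delta(x,t)\le C\operatorname{diam}E'.\tag{6}$$

Suppose first that all these curves $g(\Gamma_s)$ cross a ring $\{r_1<|z-z_0|<r_2\}$. Let $\varrho(z):=1/|z-z_0|$ on the ring, $\varrho:=0$ elsewhere, and $\Lambda:=\log(r_2/r_1)$. The Cauchy–Schwarz inequality gives

$$\Lambda^2\le2\pi s\int_{\Gamma_s}\varrho(g)^2|g'|^2\,|dw| .$$

Dividing by $2\pi s$ and integrating over $[t,2t]$, we obtain

$$\frac{\log2}{2\pi}\,\Lambda^2\le\int_{\mathbb C}\varrho^2=2\pi\Lambda .$$

Thus $r_2\le C_0r_1$ for an absolute constant $C_0>1$.

Now let $E:=\{g(w(x,s)):t\le s\le2t\}$. By (3) and (4), $\operatorname{diam}E\le C\delta(x,t)$, and $d_S\asymp\delta(x,t)$ on $E$. Each $g(\Gamma_s)$ meets both $E$ and $E'$. Centering the ring at a point of either set, we get

$$\operatorname{dist}(E,E')\le C_0\min\{\operatorname{diam}E,\operatorname{diam}E'\}.$$

This yields the first inequality in (6). It also shows that $E'$ lies within distance $(C_0+1)\operatorname{diam}E'$ of a point $g(w(x,s))\in E$. If this distance is at least $\delta(x,s)/2$, the second inequality is clear. Otherwise, it follows from (5), since

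$$t\le\operatorname{diam}g^{-1}(E')\le C\,\frac s{\delta(x,s)}\operatorname{diam}E' .$$

This proves (6).

Fix $y>0$ and $m\ge1$, and set $t_j:=2^{-j}y$. Let $\omega$ be a curve satisfying (2), issued from $g(w(x,t_m))$. By Lemma 4.1, for $-1\le j\le m$ there is a first time $\tau_j$ at which $\omega$ meets $g(\Gamma_{t_j})$, and $0=\tau_m<\dots<\tau_0<\tau_{-1}$.

Apply (6) with $t:=t_j$ and $E':=\omega([\tau_j,\tau_{j-1}])$. The indices $j\ge1$ give

$$\int_{t_m}^y\delta(x,t)\,\frac{dt}t\le C\sum_{j=1}^m\delta(x,t_j)\le C\sum_{j=1}^m(\tau_{j-1}-\tau_j)=C\tau_0 .$$

The index $j=0$ gives some $\tau\ge\tau_0$ with $d_S(\omega(\tau))\le C\delta(x,y)$. By (2), $\tau_0\le C\psi(\delta(x,y))$. It remains to let $m\to\infty$. □

*Remark 4.1* Lemma 4.2 is a form of the known principle that hyperbolic geodesics of a John disc are John curves, see [7, 9], and [10] for general gauges. The proof is the length–area argument behind the Gehring–Hayman inequality, see [11]. The function $\ell$ is not yet a potential, since nothing controls its variation in $x$. The next proof regularizes it without losing its growth in $y$.

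**Theorem 4.1** (Characterization of plane sets with a potential) *Let $S$ be a nonempty closed proper subset of $\mathbb R^2$, and let $\psi$ be a gauge. The following are equivalent:*

(a) *$S$ has a $\psi$-potential;*

(b) *$S$ is connected and $\mathbb R^2\setminus S$ is $\psi$-John;*

(c) *$S$ has a regular $\psi$-potential.*

*Proof* (c) ⇒ (a) is obvious, and (a) ⇒ (b) is Proposition 3.1.

(b) ⇒ (c): If $S$ is a singleton, take $u:=d_S$. Otherwise, we set $u:=0$ on $S$ and define $u$ on each component $\Omega$, with the above notations. Let

$$v_\xi(x,y):=\ell(\xi,y)\,\min\Big\{1,\frac y{|x-\xi|}\Big\}^4,\qquad v:=\sup_{\xi\in\mathbb R}v_\xi ,$$

the minimum being $1$ when $x=\xi$.

*Size of $v$.* Let $s:=\max\{y,|x-\xi|\}$. Lemma 4.2 and (4) give

$$\ell(\xi,y)\le\ell(\xi,s)\le C\psi(\delta(x,s))\le C(s/y)^4\,\psi(\delta(x,y)).$$

Together with the choice $\xi=x$, this shows that

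$$\delta/4\le v\le C\psi(\delta).\tag{7}$$

Since $0\le y\,\partial_y\ell=\delta\le4\ell$, the gradient of $\log v_\xi$ in $(x,y)$ is bounded by $C/y$. Hence $v$ is locally Lipschitz, and

$$v(x',y')\asymp v(x,y)\quad\text{if }|x'-x|\le y\le y'\le2y.\tag{8}$$

*Growth of $v$ in a cone of directions.* Fix $x_0\in\mathbb R$ and $|a|\le1/2$. We restrict all functions to the ray $y\mapsto(x,y):=(x_0+ay,y)$, on which $|x-\xi|=y$ at most once.

Where $|x-\xi|<y$, we have $y\,dv_\xi/dy=\delta(\xi,y)\ge c\,\delta(x,y)$. Where $|x-\xi|>y$, we have

$$y\,\frac{dv_\xi}{dy}\ge\Big(4-\frac{4|a|y}{|x-\xi|}\Big)v_\xi\ge2v_\xi .$$

By (7), the supremum defining $v$ at a given $y_0$ may be restricted to those $\xi$ for which $v_\xi\ge\delta/5$ at $y_0$. These functions are increasing, so they satisfy $v_\xi\ge\delta/8$ on an interval $[y_0,y_1]$ independent of $\xi$. On that interval, $y\,dv_\xi/dy\ge c\delta$. Integrating and taking the supremum, we obtain

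$$y\,\frac{dv}{dy}\ge c\,\delta\quad\text{almost everywhere on the ray.}\tag{9}$$

*Smoothing.* Fix a smooth probability density $k$ supported in $[-1/2,1/2]\times[1,2]$, and set

$$\tilde v(x,y):=\iint v(x+ay,by)\,k(a,b)\,da\,db=\frac1{y^2}\iint v(x',y')\,k\Big(\frac{x'-x}y,\frac{y'}y\Big)dx'dy' .$$

The second formula and (8) show that $\tilde v$ is smooth, that $\tilde v\asymp v$, and that $\|D^j\tilde v\|\le C_j\tilde v\,y^{-j}$. In the first formula, each $y\mapsto(x+ay,by)$ describes a ray to which (9) applies. With (4), this gives $y\,\partial_y\tilde v\ge c\delta$.

In the bounded case $\tilde v$ is $2\pi$-periodic in $x$. In both cases we may thus define $u$ on $\Omega$ by

$$u\big(g(w(x,y))\big):=\tilde v(x,y).$$

Then $0<u\le C\psi(d_S)$ outside $S$, so that $u$ is continuous on the plane. By (3),

$$\|Du\|\ge\frac{\partial_y\tilde v}{|g'|}\ge c .$$

By (5) and Cauchy's estimates, the $j$th derivative of $g^{-1}$ is $O(y\,d_S^{-j})$. The $j$th derivatives of $x$ and $y$ with respect to $w$ are $O(y^{1-j})$. The chain rule now gives $\|D^ju\|\le C_j\,u\,d_S^{-j}$. A multiple of $u$ is a regular $\psi$-potential. □

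## 5 Nonlinear Inequalities in the Plane and Examples

We now change the function back, beginning with Hölderian data.

**Theorem 5.1** (Characterization for inequalities of order $\gamma$) *Let $S$ be a nonempty closed proper subset of $\mathbb R^2$, $0<\nu\le1$, and $0<\gamma\le1/(1+\nu)$. The following are equivalent:*

(a) *$S$ is the solution set of a differentiable $f$ such that $Df$ is $\nu$-Hölder on $\mathbb R^2$ and, for some $c>0$,*

$$\|Df\|\ge c\min\big\{f^{1-\gamma},\,f^{\nu/(1+\nu)}\big\};\tag{10}$$

(b) *$S$ is connected and $\mathbb R^2\setminus S$ is $\psi$-John, where $\psi(t):=t+t^{\gamma(1+\nu)}$.*

*In particular, $S$ is a PŁ set if and only if it is connected and its complement is John.*

*Proof* (a) ⇒ (b): Since $Df=0$ on $S$, we have $f\le Cd_S^{1+\nu}$. Inequality (10) is (1) with $\varphi_\alpha(s)\le C(s^\gamma+s^{1/(1+\nu)})$. Hence $\varphi_\alpha\circ f$ is a $\psi$-potential, and Theorem 4.1 applies.

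(b) ⇒ (a): Let $u$ be a regular $\psi$-potential. Take $\chi$ smooth with $\chi'>0$ on $]0,+\infty[$, such that $\chi(t)=t^{1/\gamma}$ on $[0,1]$ and $\chi(t)=t^{1+\nu}$ for $t\ge2$. Then

$$\chi(t)\asymp\min\{t^{1/\gamma},t^{1+\nu}\},\qquad t\chi'(t)\asymp\chi(t),\qquad t^2|\chi''(t)|\le C\chi(t).$$

Set $f:=\chi\circ u$. From $u\le C\psi(d_S)$ we get $f\le Cd_S^{1+\nu}$. The regularity of $u$ then gives

$$\|D^jf\|\le Cf\,d_S^{-j}\le Cd_S^{1+\nu-j}\quad\text{outside }S,\text{ for }j=1,2.$$

In particular, $f$ is of class $C^1$ and $Df=0$ on $S$.

If $|z-z'|\le d_S(z)/2$, the bound for $j=2$ gives $\|Df(z)-Df(z')\|\le C|z-z'|^\nu$. Otherwise, $d_S(z)$ and $d_S(z')$ are at most $3|z-z'|$, and the bound for $j=1$ gives the same conclusion.

Finally, outside $S$ we have $\|Df\|\ge\chi'(u)\ge cf/u$ and $u\le C(f^\gamma+f^{1/(1+\nu)})$, which yields (10). The last assertion is the case $\nu=1$, $\gamma=1/2$. □

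*Remark 5.1* On $[0<f\le1]$, inequality (10) is the estimate of order $\gamma$ of [1, Corollary 5.1]. The second term cannot be dispensed with at large values, because a nonnegative function with $\nu$-Hölder differential satisfies $\|Df\|\le Cf^{\nu/(1+\nu)}$. The theorem shows that the class of solution sets depends on $\gamma$ and $\nu$ only through the product $\gamma(1+\nu)$.

For an unspecified $\alpha$, we use a standard flattening device.

**Lemma 5.1** *Let $u:\mathbb R^2\to\mathbb R$ be continuous with solution set $S$, and of class $C^\infty$ outside $S$. Assume that each derivative of $u$ of positive order is bounded on each set $[u\ge\varepsilon]$, $\varepsilon>0$. Then there is a smooth convex $\chi$, with $\chi(0)=0$ and $\chi'>0$ on $]0,+\infty[$, such that $\chi\circ u$ is of class $C^\infty$ with bounded derivatives of all positive orders.*

*Proof* Let $\chi_k\ge0$ be smooth and convex, vanish exactly on $]-\infty,1/k]$, and be affine near $+\infty$. Then $\chi_k\circ u$ is smooth, with bounded derivatives of positive orders. Choose $\varepsilon_k>0$ such that the derivatives of orders $1,\dots,k$ of $\varepsilon_k\chi_k$ and of $\varepsilon_k\chi_k\circ u$ are bounded by $2^{-k}$. Then $\chi:=\sum_k\varepsilon_k\chi_k$ is as required. □

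**Theorem 5.2** (Characterization for general inequalities) *Let $S\subset\mathbb R^2$ be nonempty and compact. The following are equivalent:*

(a) *$S$ is the solution set of a $C^1$ function satisfying (1) for some $\alpha\in\Phi$;*

(b) *$S$ and $\mathbb R^2\setminus S$ are connected, and for every $\varepsilon>0$ there is $\eta>0$ such that each point of $\mathbb R^2\setminus S$ is joined to $[d_S\ge\eta]$ by a path in $\mathbb R^2\setminus S$ of length at most $\varepsilon$;*

(c) *Assertion* (a) *holds with a $C^\infty$ function whose derivatives of all positive orders are bounded.*

*Proof* (c) ⇒ (a) is obvious.

(a) ⇒ (b): Apply Proposition 3.1 to $u:=\varphi_\alpha\circ f$. The set $S$ is connected. Every component of its complement is unbounded, so there is only one. Given $\varepsilon$, compactness provides $\eta$ such that $u<\varepsilon/2$ on $[d_S<\eta]$. The curves of Proposition 3.1(b) then satisfy $d_S(\omega(\varepsilon))\ge\eta$.

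(b) ⇒ (c): Let $\eta_k$ correspond to $\varepsilon=2^{-k}$, $k\ge0$, and decrease strictly to $0$. A path as in (b), preceded by a short segment, serves for all nearby starting points. By compactness, there is thus $\eta_k'>0$ such that every point of $[\eta_{k+1}\le d_S\le\eta_k]$ is joined to $[d_S=\eta_k]$ by a path of length at most $2^{1-k}$ lying in $[d_S\ge\eta_k']$.

Let $B$ be a closed disc containing $[d_S\le\eta_0]$. As $\mathbb R^2\setminus S$ is connected, the same argument joins the points of $B\cap[d_S\ge\eta_0]$ to $\partial B$ by paths of bounded length whose distance to $S$ is bounded away from $0$. Outside $B$, we follow rays issued from its center.

By concatenation, every point outside $S$ is the origin of a unit speed curve tending to infinity. Let $\tau(s)$ be the supremum of the times at which one of these curves lies in $[d_S\le s]$. Then $\tau$ is nondecreasing, $\tau(s)\to0$ as $s\to0$, and $\tau(s)\le C(1+s)$. Hence $\tau$ is majorized by a gauge $\psi$, and $\mathbb R^2\setminus S$ is $\psi$-John.

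Let $u$ be a regular $\psi$-potential. On $[u\ge\varepsilon]$, the function $d_S$ is bounded away from $0$, so that $u\le C_\varepsilon d_S$ there. Thus Lemma 5.1 applies. The function $f:=\chi\circ u$ satisfies (1) with $\alpha:=\chi'\circ\chi^{-1}$, and $\alpha\in\Phi$ since $\varphi_\alpha=\chi^{-1}$. □

Since the regularity assumed in [1, Example 7.1(b)] lies between those in (a) and (c), condition (b) describes exactly the compact plane solution sets in that example.

*Example 5.1* The exterior of a quasicircle is a John domain [7]. Thus the closed region bounded by the von Koch snowflake is a PŁ set.

By a theorem of Carleson, Jones and Yoccoz [12], the basin of infinity of a complex polynomial of degree at least $2$ is a John domain if and only if the polynomial is semi-hyperbolic. This means that it has no parabolic cycle and no recurrent critical point in its Julia set. So a connected filled Julia set is a PŁ set exactly when the polynomial is semi-hyperbolic. The dendrite of $z^2+i$ is an instance.

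*Example 5.2* Let $s\ge1$ and $S:=\{(t,\pm t^s):0\le t\le1\}$. Then the assertions of Theorem 5.1 hold if and only if $\gamma(1+\nu)s\le1$.

Indeed, a curve escaping from near the tip of the cusp needs time at least $t/2$ to reach the abscissa $t$, where $d_S\le t^s$. This gives necessity. Conversely, from a point inside the cusp, move vertically to the axis and then to the right along it. From the other points of the strip $0\le t\le1$, move vertically away from $S$. From the remaining points, move horizontally away from the strip. These curves satisfy (2).

## 6 Characterization in Hilbert Spaces, up to Additional Variables

Theorem 5.1 does not extend as it stands. A circle in $\mathbb R^3$ is connected and has a John complement, but it is excluded by Proposition 3.1(a). We shall construct a vector field instead of a function, and then apply the following converse Lyapunov result.

**Lemma 6.1** *Let $Z$ be a Hilbert space, $\Sigma$ a nonempty closed proper subset of $Z$, and $V$ a Lipschitz vector field on $Z$ that vanishes on $\Sigma$. Assume that its flow $\phi_t$ satisfies*

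$$T(q):=\int_0^{+\infty}d_\Sigma(\phi_t(q))\,dt\le C\,d_\Sigma(q)\quad\text{for every }q\in Z.$$

*Then $\Sigma$ is a PŁ set.*

*Proof* Write $d:=d_\Sigma$, and let $L>0$ be a Lipschitz constant of $V$. Since $\|V\|\le Ld$, we have $d\circ\phi_t\ge e^{-Lt}d$, so that $T\asymp d$. Along the flow, $T$ has derivative $-d\le-T/C$. Hence there is $t_0>0$ with $d\circ\phi_{t_0}\le d/2$.

The function $v:=\int_0^{t_0}d\circ\phi_t\,dt$ is Lipschitz, and $v\asymp d$. Its derivative at $q$ in the direction $V(q)$ equals $d(\phi_{t_0}(q))-d(q)\le-d(q)/2$.

As $v$ and $V$ are Lipschitz, there is $\sigma\in\,]0,1/4]$ such that the upper Dini derivative of $v$ in the fixed direction $V(q)$ is at most $-d(q)/4$ within distance $\sigma d(q)$ of $q$. Thus $F:=v^2$ satisfies

$$F(q'+tV(q))\le F(q')-c\,t\,d(q)^2\quad\text{if }\|q'-q\|\le\tfrac\sigma2\,d(q),\ \ 0\le t\le\tfrac\sigma{2L}.\tag{11}$$

For $A>0$, set

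$$F_1(q):=\inf_{h\in Z}\{F(q+h)+A\|h\|^2\},\qquad f(q):=\sup_{h\in Z}\{F_1(q+h)-2A\|h\|^2\}.$$

This is the Lasry–Lions regularization [13]. For any finite nonnegative $F$ on a Hilbert space, it is differentiable with Lipschitz differential [14].

Let $\eta:=\sigma/10$. Since $0\le F_1\le F\le Cd^2$, we can fix $A$ so large that, in both formulas, no $h$ with $\|h\|>\eta d(q)$ does better than $h=0$. Both extrema may then be restricted to $\|h\|\le\eta d(q)$. In particular, $f\asymp d^2$.

Let $q\notin\Sigma$, and let $t>0$ be small. By this localization and (11),

$$F_1(q+h+tV(q))\le F_1(q+h)-c\,t\,d(q)^2\quad\text{if }\|h\|\le2\eta d(q).$$

Since $d(q+tV(q))\le2d(q)$, it follows that $f(q+tV(q))\le f(q)-c\,t\,d(q)^2$. Hence $\|Df(q)\|\ge c\,d(q)/L$, which proves the lemma. □

The field will be built from approximate projections at every scale. For a closed subset $S$ of a Hilbert space $H$, consider the following property.

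**(P)** There is $K\ge1$ such that, for every $\varepsilon\in\,]0,1]$, there is $L>0$ for which the following holds. For every $\lambda>0$, some $L$-Lipschitz map $p:H\to H$ satisfies

$$\|p(x)-x\|\le Kd_S(x)+\varepsilon\lambda\quad\text{and}\quad d_S(p(x))\le\varepsilon\lambda\qquad\text{whenever }d_S(x)\le\lambda.$$

**Lemma 6.2** *Let $S\subset\mathbb R^n$ be closed, and let $r:\mathbb R^n\to S$ be continuous with $\|r(x)-x\|\le K_0d_S(x)$, where $K_0\ge1$. Then* (P) *holds.*

*Proof* Let $\mathcal S$ be the class of closed sets admitting such a map with the constant $K_0$. It is invariant under translations and dilations. So it suffices to treat $\lambda=1$, with constants uniform over $\mathcal S$. Set

$$K:=(K_0+1)^{n+1},\qquad R:=(2n+2)(2K+1),\qquad\eta:=\varepsilon/(2K).$$

*Local maps.* Fix a closed cube $Q$ of side $R$. For the sets $S\in\mathcal S$ meeting $Q$, the maps $r$ send $Q$ into a fixed closed ball $B\supset Q$. By Ascoli's theorem, there are finitely many such sets $S_i$, with maps $r_i$, such that each of these functions $d_S$ is within $\eta/(2K_0)$ of some $d_{S_i}$ on $B$. Fix, for each $i$, a smooth map within $\eta/2$ of $r_i$ on $Q$. For each $S\in\mathcal S$ meeting $Q$, one of these finitely many maps, say $q$, satisfies

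$$\|q(x)-x\|\le K_0d_S(x)+\eta\quad\text{and}\quad d_S(q(x))\le\eta\qquad\text{for }x\in Q.$$

By translation, each translate $Q'$ of $Q$ that meets $S$ carries such a map $q_{Q'}$, with a uniform Lipschitz constant.

*Composition.* Consider the $n+1$ grids of cubes of side $R$ obtained by shifting the standard one by $\frac{jR}{n+1}(1,\dots,1)$, $0\le j\le n$. On each cube $Q'$ of the $j$th grid that meets $S$, set

$$p_j(x):=x+\min\{1,d(x,\partial Q')\}\,(q_{Q'}(x)-x),$$

and set $p_j(x):=x$ elsewhere. These maps are uniformly Lipschitz. With $e:=d_S+\eta$, they satisfy

$$\|p_j(x)-x\|\le K_0e(x)\qquad\text{and}\qquad e(p_j(x))\le(K_0+1)e(x).$$

Hence $p:=p_n\circ\dots\circ p_0$, and each partial composition $p_j\circ\dots\circ p_0$, moves $x$ by at most $Ke(x)\le Kd_S(x)+\varepsilon$.

Let $d_S(x)\le1$, so that $Ke(x)\le2K$. Each coordinate of $x$ is closer than $R/(2n+2)$ to the walls of at most one grid. So, for some $j$, the point $x$ lies in a cube $Q'$ of the $j$th grid at distance at least $2K+1$ from $\partial Q'$. This cube meets $S$, and $p_j=q_{Q'}$ at the point reached just before $p_j$ is applied. After that step $e\le2\eta$, and therefore $d_S(p(x))\le2K\eta=\varepsilon$. □

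**Theorem 6.1** (Characterization up to additional variables) *Let $S$ be a nonempty closed proper subset of a Hilbert space $H$. The following are equivalent:*

(a) *There are Hilbert spaces $H_1,H_2$ such that $S\times\{0\}\times H_2$ is a PŁ set in $H\times H_1\times H_2$;*

(b) *$S\times\{0\}\times\mathbb R$ is a PŁ set in $H\times H\times\mathbb R$;*

(c) *There is a Lipschitz $P:H\to H$ with $P(x)=x$ on $S$ and $d_S\circ P\le d_S/2$.*

*If $H$ is finite dimensional, they are also equivalent to:*

(d) *There are $K_0\ge1$ and a continuous $r:H\to S$ with $\|r(x)-x\|\le K_0d_S(x)$ for every $x\in H$.*

*Proof* (b) ⇒ (a) is obvious.

Assume (a). Let $\Sigma$ be the product set, $f$ the associated function, and $L$ a Lipschitz constant of $Df$. We have $f\le Ld_\Sigma^2/2$, and $2\sqrt{f/\mu}$ is a potential of $\Sigma$. Proposition 3.1(a) shows that $f\asymp d_\Sigma^2$. It also gives (d), on taking the first component of $r(x,0,0)$.

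Identifying $Df$ with the gradient, the map $G(q):=q-Df(q)/L$ is Lipschitz, fixes $\Sigma$ pointwise, and satisfies $f\circ G\le(1-\mu/(2L))f$. For $m$ large, $d_\Sigma\circ G^m\le d_\Sigma/2$. The first component of $G^m(x,0,0)$ gives (c).

Under (c), we have $\|P(x)-x\|\le(1+\operatorname{Lip}P)\,d_S(x)$. So (P) holds with $K:=2(1+\operatorname{Lip}P)$ and $p:=P^m$, where $2^{-m}\le\varepsilon$. In finite dimension, (d) implies (P) by Lemma 6.2. It remains to prove that (P) implies (b).

Write $z=(x,y)\in H\times H$ and $\rho(z):=d_S(x)+\|y\|$. The last variable $\theta\in\mathbb R$ will serve as a clock. Fix an integer $N\ge2(K+2)$, set $\varepsilon:=2N^{-2}$ and $a:=1/(4N^2)$, and choose $B$ with $3(K+2)e^{-B}\le\varepsilon$. We also choose:

- a Lipschitz $\kappa:\mathbb R\to[0,1]$, equal to $1$ on $[\varepsilon,K+2]$ and to $0$ outside $]N^{-2},N[$;
- nonnegative, Lipschitz, $1$-periodic functions $b_1,b_2$, supported modulo $1$ in $[a,3a/2]$ and $[3a/2,2a]$ respectively, each with integral $B$ over a period.

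For $k\in\mathbb Z$, let $\lambda:=N^k$, let $p$ be given by (P), and set

$$W_k(z,\theta):=\frac1\lambda\,\kappa\Big(\frac{\rho(z)}\lambda\Big)\Big[b_1\Big(\frac\theta\lambda\Big)\big(0,\,p(x)-x-y\big)+b_2\Big(\frac\theta\lambda\Big)(y,-y)\Big].$$

We call the intervals $N^k[m+a,m+2a]$, $m\in\mathbb Z$, the *$k$-windows*. The field $W_k$ vanishes unless $\theta$ is interior to a $k$-window and $N^{k-2}<\rho<N^{k+1}$.

*Step 1. A solution of $dz/d\theta=W_k$ that starts a $k$-window with $\rho\le N^k$ ends it with $\rho\le N^{k-1}$.*

During the first half of the window, $x$ is constant and $y$ moves along a segment towards $p(x)-x$. During the second half, $x+y$ is constant and $\|y\|$ decreases at the speed at which $x$ moves, so that $\rho$ does not increase. Consequently, if $\rho$ takes the value $\rho_1$ at some time, then $\rho\le(K+1)\rho_1+\varepsilon\lambda$ for the rest of the window.

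In particular, $\rho\le(K+2)\lambda$ throughout. If $\rho\le\varepsilon\lambda$ at some time, its final value is at most $(K+2)\varepsilon\lambda\le\lambda/N$.

Otherwise, $\kappa=1$ along the solution. Let $(x_0,y_0)$, $(x_0,y_1)$, $(x_2,y_2)$ be its initial, middle and final values. Then

$$x_0+y_1-p(x_0)=e^{-B}\big(x_0+y_0-p(x_0)\big),\qquad y_2=e^{-B}y_1,\qquad x_2=x_0+y_1-y_2 .$$

Both $\|y_1\|$ and $\|x_0+y_0-p(x_0)\|$ are at most $(K+2)\lambda$. Hence

$$\rho(x_2,y_2)\le d_S(p(x_0))+3(K+2)e^{-B}\lambda\le2\varepsilon\lambda\le\lambda/N .$$

*Step 2. The same holds for the solutions of $dz/d\theta=W$, where $W:=\sum_jW_j$.*

The field $W$ is locally Lipschitz on $[\rho>0]$. The $(k+1)$-windows and the $(k+2)$-windows lie in $N^k(\mathbb Z+[aN,1/2])$, and $aN>2a$. So windows whose levels differ by $1$ or $2$ are disjoint.

During a $k$-window, we thus have $W=W_k$ on $[N^{k-2}\le\rho\le N^{k+1}]$. Moreover, the two extreme level sets consist of equilibria, and cannot be crossed. A solution starting with $\rho\le N^k$ therefore either stays in $[\rho\le N^{k-2}]$ or is governed by $W_k$ alone.

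*Step 3. A solution of $dz/d\theta=W$ in $[\rho>0]$, issued from $z_0$ at any time $\theta_0$, has lifetime at most $4N^3\rho(z_0)$.*

Call a time *$k$-free* if it is interior to no $k$-window and to no $(k+1)$-window. At such times, $W=0$ on $[\rho=N^k]$. Together with Step 2 at the levels $k$ and $k+1$, this shows that if $\rho\le N^k$ at a $k$-free time, then $\rho\le N^k$ at all later $k$-free times.

At the end of the next $k$-window, that is, at most $2N^k$ later, we then have $\rho\le N^{k-1}$. This new time is $(k-1)$-free, and the argument can be repeated. Since $\rho$ remains positive, the remaining lifetime is at most $\sum_{j\le k}2N^j\le4N^k$.

Now let $k$ be the least integer with $\rho(z_0)\le N^k$. If $\theta_0$ is not $k$-free, it lies in a $j$-window with $j\in\{k,k+1\}$, and it is then $(j+1)$-free. In all cases, the lifetime is at most $4N^{k+2}\le4N^3\rho(z_0)$.

*Step 4. Conclusion.*

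As $p$ is $L$-Lipschitz and moves points of $S$ by at most $\varepsilon\lambda$, we have $\|p(x)-x\|\le(L+1)d_S(x)+\varepsilon\lambda$ on $H$. Hence $\|W_k\|\le C$ and $W_k$ is $CN^{-k}$-Lipschitz, with $C$ independent of $k$. The fields $\rho W_k$ are thus uniformly Lipschitz, and at most three of them are nonzero at any point. It follows that

$$V(z,\theta):=\rho(z)\,\big(W(z,\theta),1\big)$$

is Lipschitz on $H\times H\times\mathbb R$. It vanishes on $\Sigma:=S\times\{0\}\times\mathbb R$, and $\rho\asymp d_\Sigma$.

An orbit of $V$ that starts outside $\Sigma$ stays outside $\Sigma$. Along it, $\dot\theta=\rho$ and $dz/d\theta=W$. Step 3 gives $\int_0^{+\infty}\rho\,dt\le4N^3\rho(z_0)$, and Lemma 6.1 yields (b). □

*Remark 6.1* Multiplying a retract by a one-dimensional factor to obtain a well-structured neighborhood is an idea of Miller [15], in a topological setting. Periodic fields are used to overcome obstructions to stabilization in control theory, see [16]. The function $v$ in Lemma 6.1 is a classical converse Lyapunov function. The point of the above construction is that the clock runs at all scales at once, with uniform bounds, which is what yields both a Lipschitz gradient and the exponent $1/2$.

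*Example 6.1* Every Lipschitz retract of $H$ satisfies (c). If $H$ is infinite dimensional, its unit sphere $S$ is such a retract [17], so that $S\times\{0\}\times\mathbb R$ is a PŁ set. Yet $S$ is not a PŁ set in $H$: its complement has a bounded component, hence is not John. The additional variables in Theorem 6.1 therefore cannot, in general, all be omitted.

## 7 A Comparison with Estimates Through the Distance

According to [1, Proposition 7.1], inequality (1) implies an estimate

$$\|Df(x)\|_*\ge\beta(d_S(x))\quad\text{for every }x\notin S,\tag{12}$$

with $\beta:\,]0,+\infty[\,\to\,]0,+\infty[$ continuous and nondecreasing. One may ask whether this can be reversed by replacing $f$ with any other smooth function having the same solution set. The following simple observation, together with Theorem 5.2, shows that it cannot.

**Proposition 7.1** *Every nonempty compact connected $S\subset\mathbb R^2$ with connected complement is the solution set of a $C^\infty$ function with Lipschitz gradient that satisfies (12) for some such $\beta$.*

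*Proof* For a singleton, take $d_S^2$. Otherwise, let $g:\{|w|>1\}\to\mathbb C\setminus S$ be a Riemann map fixing $\infty$. Set $u:=|g^{-1}|-1$ outside $S$ and $u:=0$ on $S$. Then $u$ is continuous, and it is smooth without critical points outside $S$.

The Laurent expansion of $g^{-1}$ at infinity shows that Lemma 5.1 applies, and that $\|Du\|$ has a positive limit at infinity. For $f:=\chi\circ u$, the nondecreasing function $\beta_0(s):=\inf_{[d_S\ge s]}\|Df\|$ is therefore positive for $s>0$. Take $\beta(s):=s^{-1}\int_0^s\beta_0$. □

*Example 7.1* The spiral arc $S:=\{0\}\cup\{e^{it}/t:t\ge1\}$ satisfies the assumptions of Proposition 7.1.

Along a path in the unit disc that avoids $S$, a continuous determination of $\arg z-1/|z|$ avoids $2\pi\mathbb Z$. To cross the ring $1/(t+4\pi)\le|z|\le1/t$, such a path must turn by at least $2\pi$, which takes length at least $2\pi/(t+4\pi)$. The sum of these bounds over consecutive rings diverges. Since $[d_S\ge\eta]\subset\{|z|\ge\eta\}$, condition (b) of Theorem 5.2 fails.

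Thus no $C^1$ function with solution set $S$ satisfies (1), whatever $\alpha\in\Phi$. On the other hand, by the Schoenflies theorem, a homeomorphism of the plane maps $S$ onto a segment, which is a PŁ set. No topological condition on $S$ or on its embedding can therefore characterize these solution sets.

## 8 Conclusions

For smooth functions, a global estimate of the slope through the values constrains the solution set in a way that can be described exactly. In the plane, the constraint is connectedness together with a John-type condition, for closed sets under Hölderian data and for compact sets in general. In Hilbert spaces, for the Polyak–Łojasiewicz inequality with Lipschitz gradient and up to additional variables, it is the existence of a Lipschitz map that fixes the set and halves the distance to it. We have not obtained a characterization without additional variables in dimension three or more, where the embedding of the set also matters [6].
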